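# Exact Scores Do Not Certify Moment Stability in Diffusion Sampling, but Ancestral Noise Does

Claude

*Autonomous unpublished manuscript*

**Abstract.** A slightly inaccurate score can make a diffusion sampler converge weakly while diverging in Wasserstein distance. We show that for unbounded data no score error is needed. On a geometric grid with relative step $\rho$, the Euler–Maruyama sampler with the exact score turns every regularly varying tail of index $\nu$ into a tail of index $(1-\rho)\nu$ as the horizon $T$ grows. With $K$ steps, it converges weakly once $K/\log T\to\infty$. Among such grids, and for $p>1$, it converges in $W_p$ for all data with a finite $p$th moment if and only if $(\log T)^2/K$ stays bounded.

The ancestral sampler differs only by a factor $1-\rho$ in the noise variance. We prove that its denoised iterates satisfy Doob's maximal inequalities up to a factor $C_pd^{5/2}$, for every data law and every grid, although they do not form a martingale. It therefore converges in $W_p$ under a finite $p$th moment alone, with no relation between step size, horizon and stopping level.

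## 1 Introduction

A diffusion sampler moves from a large noise level $T$ to a small level $\delta$. Given a denoiser $D_t$, a step from $t$ to $t'=(1-\rho)t$ has the form
$$Y'=(1-\rho)Y+\rho D_t(Y)+\sigma\xi,\qquad \xi\sim\mathcal N(0,I_d).$$
Euler–Maruyama uses $\sigma^2=\rho t$. The ancestral sampler [3, 4] uses $\sigma^2=\rho t'$.

Zhou [1] constructed accurate learned scores whose Euler–Maruyama chains converge weakly while their moments diverge. The remedy in [1] projects the learned denoiser onto a bounded set containing the values of the exact one. The exact score thus serves as the stable reference, and its stability comes from bounded data. This leaves a prior question:

> "If the score and the initial law are exact, and the data have a finite $p$th moment, does the sampler keep that moment uniformly over horizons and grids?"

For Euler–Maruyama it does not, and the failure occurs for every power law (Theorem 3.2). For example, take Student data with three degrees of freedom and halve the noise level at each step. The data have finite variance, but the second moment of the output is at least $T^{1/4-o(1)}$. Starting from a higher noise level makes the sampler worse.

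Vanishing relative steps do not suffice to repair this. Theorems 3.3 and 4.4 locate the exact threshold for Wasserstein convergence at $K\asymp(\log T)^2$. In high dimension the effect reaches typical samples: the chain can select a component of mass $e^{-cd}$ with probability tending to one (Proposition 3.4).

The cause is excess variance. At high noise the chain is nearly Gaussian, with variance about $t/(1-\rho)$ in place of $t$. The same factor appears, harmlessly, in the moment bound of [1, Proposition 4.1]. It raises the probability of a large excursion to the power $1-\rho$. The exact denoiser then reads the excursion as a genuine outlier and keeps the chain there.

Our main positive result is that removing this factor gives stability unconditionally. For the ancestral sampler,
$$\Big\|\max_k|D_{t_k}(Y_k)|\Big\|_p\le C_p\,d^{5/2}\,\|X\|_p,\qquad p>1,$$
for every data vector $X$ and every grid, however coarse or irregular (Theorem 4.2). Some power of $d$ is necessary.

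Earlier work gives relative entropy bounds under a second moment assumption [5], but these do not control the moments of the sampler. Wasserstein guarantees have been proved under bounded support, Gaussian tails or regularity of the score [6–9], and finiteness of moments on a fixed grid appears in [10]. Our convergence theorem needs none of these hypotheses, though it gives no rate. Heavy-tailed targets are analyzed in [11], and experiments report tails that are too light [12], the opposite of the effect found here. Li and Yan [13] single out the ancestral coefficients through a different property, adaptation to low-dimensional data. Moment divergence along rare Euler paths goes back to [2]. Both [2] and the fixed-field example of [1] use superlinear growth, whereas our drifts grow linearly. The description of the sampler through its posteriors comes from stochastic localization [14, 15].

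## 2 Setup

Let $X\sim\mu$ and $g\sim\mathcal N(0,I_d)$ be independent, and let $p_t$ be the law of $X+\sqrt t\,g$. Define the free energy and the posterior by
$$F_t(y)=-t\log\int e^{-|y-x|^2/2t}\mu(dx)\ge0,\qquad \pi_{t,y}(dx)=e^{(F_t(y)-|y-x|^2/2)/t}\mu(dx).$$
The exact denoiser $D_t(y)$ is the mean of $\pi_{t,y}$, and the score is $(D_t(y)-y)/t$. The trace of the covariance of $\pi_{t,y}$ equals $t\operatorname{div}D_t(y)$.

We index the grid $T=t_0>\dots>t_K=\delta>0$ in running order and put
$$r_k=\frac{t_{k+1}}{t_k},\qquad \rho_k=1-r_k,\qquad u_k=\frac1{t_k},\qquad \Delta_k=u_{k+1}-u_k=\frac{\rho_k}{t_{k+1}}.$$
Starting from $Y_0=X+\sqrt T g$, with independent standard Gaussian $\xi_k$, the chain is
$$Y_{k+1}=r_kY_k+\rho_ka_k+\sigma_k\xi_k,\qquad a_k=D_{t_k}(Y_k),\qquad \sigma_k^2=\kappa\rho_kt_{k+1}.\tag{1}$$
We assume $1\le\kappa\le1/r_k$ for all $k$, so that $\sigma_k^2\le t_k-t_{k+1}$. The ancestral sampler is $\kappa=1$. On a geometric grid, where $r_k=r$ and $\rho_k=\rho$, Euler–Maruyama is $\kappa=1/r$.

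Multiplying (1) by $u_{k+1}$ and summing gives
$$Y_k=\frac{t_k}{T}X+t_k\sum_{j<k}\Delta_ja_j+G_k,\qquad G_k=t_kB\big(u_0+\kappa(u_k-u_0)\big),\tag{2}$$
where $B$ is a Brownian motion independent of $X$. The coefficients of $X$ and the $a_j$ sum to one. Each coordinate of $G_k$ has variance $v_k=t_k(\kappa-(\kappa-1)t_k/T)$.

**Notation.** We write $\pi_k=\pi_{t_k,Y_k}$, $F_k=F_{t_k}(Y_k)$, $e_k=Y_k-a_k$, $V_k=\pi_k(|x-a_k|^2)$, $J_k=\mathrm{KL}(\pi_k\|\pi_{k+1})$ and $a^*=\max_k|a_k|$. The filtration is $\mathcal F_k=\sigma(X,g,\xi_0,\dots,\xi_{k-1})$. The set of laws with finite $p$th moment is $\mathcal P_p$.

**Restarting.** By (2), the posteriors satisfy
$$\pi_k(dx)=\frac{\mathcal E_k(x)\,\pi_0(dx)}{\pi_0(\mathcal E_k)},\qquad \mathcal E_k=e^{M_k-Q_k/2},\tag{3}$$
where
$$M_k(x)=\sum_{j<k}\sqrt{\kappa\Delta_j}\,\xi_j\cdot(x-a_j),\qquad Q_k(x)=\sum_{j<k}\Delta_j|x-a_j|^2.$$
Hence, given $\mathcal F_n$, the law of the later posteriors depends only on $\pi_n$ and the remaining increments $\Delta_j$. They are the posteriors of the chain (1) with data law $\pi_n$ on the grid $u'_k=u_{n+k}-u_n$. That chain has $t'_0=\infty$ and $\rho'_0=1$, and its initial posterior is its data law.

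We call any chain of this form, with integrable data law, *restarted*. It satisfies (2) for $k\ge1$, without the term in $X$. We may restart at stopping times. We may also translate or rescale space, rescaling time accordingly.

**Lemma 2.1 (Free energy).** *At indices with finite noise level,*
$$F_k=\tfrac12|e_k|^2+\tfrac12V_k+t_k\mathrm{KL}(\pi_k\|\mu),\tag{4}$$
$$F_{k+1}-F_k=\tfrac12|r_ke_k+\sigma_k\xi_k|^2-\tfrac12|e_k|^2-\rho_kt_k\mathrm{KL}(\pi_k\|\mu)-t_{k+1}J_k.\tag{5}$$
*If $\mu(|x|\le m)\ge\frac12$, then*
$$F_t(y)\le\tfrac12(|y|+m)^2+t.\tag{6}$$
*For $z>0$, put $H=F_n+t_n(d+2z)$. Given $\mathcal F_n$, with probability at least $1-2e^{-z}$,*
$$F_k\le H\quad\text{and}\quad\Big|\sum_{n\le j<k}\sigma_j\xi_j\Big|^2\le2H\qquad\text{for all }k\ge n.\tag{7}$$

*Proof.* The definition of $\pi_{t,y}$ gives the Gibbs identity
$$\tfrac12\pi_k(|y-x|^2)+t\,\mathrm{KL}(\pi_k\|\mu)=F_t(y)+t\,\mathrm{KL}(\pi_k\|\pi_{t,y}).$$
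Evaluating it at $(t_k,Y_k)$ and $(t_{k+1},Y_{k+1})$ proves (4) and (5). Restricting the integral defining $F_t$ to $|x|\le m$ proves (6).

Let $\lambda=1/(2t_n)$. For $k\ge n$ we have $\lambda\sigma_k^2\le\rho_k/2$, so $r_k^2\le1-\lambda\sigma_k^2$. By (5) and a Gaussian integral,
$$\mathbb E\big[e^{\lambda(F_{k+1}-F_k)}\mid\mathcal F_k\big]\le(1-\lambda\sigma_k^2)^{-d/2}\le e^{d\lambda\sigma_k^2}.$$
Since $\sum_{k\ge n}\sigma_k^2\le t_n$, the supermartingale maximal inequality gives the first bound in (7). The second follows from Doob's inequality for $\exp(|\sum\sigma_j\xi_j|^2/4t_n)$, whose mean is at most $2^{d/2}$. ∎

## 3 The instability of exact scores

At high noise, the denoiser has little effect until the Gaussian part of the chain reaches a radius set by the tail of the data.

**Lemma 3.1 (Quiet region).** *Suppose that $\mu(|x|>R)\le R^{-\nu+o(1)}$, $0<b<\nu$, and all $r_k\ge r_*>0$. There are $t_*$ and $C$, depending only on $\mu,b,r_*$, with the following property. If $t_n\ge t_*$, $|X|\le\sqrt T$, and $|G_j|^2\le b\,t_j\log t_j$ for all $j<n$, then $|Y_n-G_n|\le C\sqrt{t_n}$.*

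*Proof.* Fix $b'\in(b,\nu)$, and let $|y|^2\le b't\log t$ with $t$ large. The weight
$$e^{(y\cdot x-|x|^2/2)/t}=e^{|y|^2/2t}e^{-|x-y|^2/2t}$$
has $\mu$-integral at least $1/4$, as one sees on a fixed ball of mass at least $1/2$. Also $|x|e^{-|x-y|^2/2t}\le|y|+\sqrt t$. Therefore
$$|D_t(y)|\le\tfrac12\sqrt t+4t^{b'/2}(|y|+\sqrt t)\,\mu\big(|x|>\tfrac12\sqrt t\big)\le\sqrt t.$$
If $|a_j|\le\sqrt{t_j}$ for all $j<k$, then (2) gives
$$|Y_k-G_k|\le\sqrt{t_k}+t_kr_*^{-1/2}\int_0^{u_k}u^{-1/2}du=C\sqrt{t_k}.$$
For $k<n$ and large $t_*$, this implies $|Y_k|^2\le b't_k\log t_k$, and hence $|a_k|\le\sqrt{t_k}$. The claim follows by induction. ∎

### 3.1 The sampler changes the tail index

Here the relative step is fixed and the horizon grows.

**Theorem 3.2 (Tail index).** *Fix $d$, $\delta$, $r\in(0,1)$ and $\kappa\in[1,1/r]$, and use the geometric grids with $T=\delta r^{-K}$. Suppose that $R\mapsto\mu(|x|>R)$ is regularly varying with index $-\nu<0$. Then, as $R\to\infty$,*
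$$\mathbb P(|Y_K|>R)=R^{-\nu/\kappa+o(1)},$$
*uniformly over $K$ with $T\ge R^2$. The upper bound is uniform over all $K$.*

*Consequently, $\sup_K\mathbb E|Y_K|^q<\infty$ for $0<q<\nu/\kappa$, while $\mathbb E|Y_K|^q\ge T^{(q-\nu/\kappa)/2-o(1)}$ for $q>\nu/\kappa$.*

Thus Euler–Maruyama has tail index $(1-\rho)\nu$. The ancestral variance is the only one in this range that preserves the index.

*Proof.* Write $L=\log R$.

**Step 1: prove the upper bound.** Fix $b\in(0,\nu)$ and a small $\varepsilon>0$. Let $S=R^{2-2\varepsilon}$, and let $n$ be the first index with $t_n\le S$. We claim that $|Y_n|\le2L\sqrt S$ outside an event of probability $S^{-b/(2\kappa)+o(1)}$.

If $n=0$, discard the events $|X|>\sqrt S$ and $|g|>L$. If $n\ge1$, discard $|X|>\sqrt S$ and the events $|G_j|^2>b\,t_j\log t_j$ for $j\le n$, and apply Lemma 3.1. The latter events have probability at most $t_j^{-b/(2\kappa)+o(1)}$, and these bounds sum geometrically. This proves the claim.

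By (6), we now have $F_n\le CSL^2$. Only $O(L)$ steps remain, and
$$Y_{k+1}-Y_k=-\rho_ke_k+\sigma_k\xi_k.\tag{8}$$
By (4) and (7) with $z=L^2$, we get $|Y_K|\le CL^2\sqrt S<R$ outside a further event of probability $2e^{-L^2}$. Let $b\uparrow\nu$ and $\varepsilon\downarrow0$.

**Step 2: reach an outlier.** Now assume $T\ge R^2$. Let $t=t_n>1$ be the smallest grid level with $\varrho:=\sqrt{\nu t\log t}\ge4R$. Then
$$\varrho\asymp R,\qquad t\asymp R^2/L,\qquad \varrho^2/2t\sim\nu L,\qquad v_n\sim\kappa t.$$
Fix $\varepsilon>0$ so small that $b:=r\nu(1+3\varepsilon)^2<\nu$. By regular variation, the annulus $(1+\varepsilon)\varrho<|x|\le(1+2\varepsilon)\varrho$ has mass $R^{-\nu+o(1)}$. It is covered by $O(L^{d/2})$ balls of radius $\sqrt t$ centered in it. So one center $x_*$ satisfies
$$\mu(|x-x_*|\le\sqrt t)\ge R^{-\nu-o(1)}.\tag{9}$$
The event $\{|G_n-x_*|\le\sqrt t\}$ has probability at least $R^{-(1+2\varepsilon)^2\nu/\kappa-o(1)}$.

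For $j<n$, write $G_j=c_jG_n+G'_j$, where $c_j=t_nv_j/(t_jv_n)\in[0,1]$ and the family $(G'_j)$ is independent of $G_n$. A union bound shows that, with probability tending to one, $|X|\le\sqrt T$ and $|G'_j|\le\frac\varepsilon2\sqrt{r\nu t_j\log t_j}$ for all $j<n$. Since $\varrho^2\le r\nu t_j\log t_j$ for $j<n$, Lemma 3.1 applies on the intersection of these events. Hence
$$\mathbb P\big(|Y_n-x_*|\le C\sqrt t\big)\ge R^{-(1+2\varepsilon)^2\nu/\kappa-o(1)}.\tag{10}$$

**Step 3: stay near it for a fixed number of steps.** Fix an integer $l$, and let $s\in[r^lt,t]$ and $|y-x_*|=o(R)$. By (9), $F_s(y)\le(\nu+o(1))sL$. Thus $\pi_{s,y}$ has density at most $R^{\nu+o(1)}e^{-|y-x|^2/2t}$ with respect to $\mu$.

On $\{|x|\le R/L\}$, this density is at most $R^{\nu-(1+\varepsilon)^2\nu+o(1)}\to0$. The complement has $\mu$-mass $R^{-\nu+o(1)}$. So for each $\alpha>0$, the part of the complement where $|x-y|>\alpha R$ has posterior mass at most $R^{-c\alpha^2+o(1)}\to0$. Since $\pi_{s,y}(|x-y|^2)\le2F_s(y)=O(R^2)$, it follows that $|D_s(y)-y|=o(R)$.

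Apply this $l$ times in (8). Conditionally on the event in (10), with probability tending to one,
$$|Y_{n+l}-x_*|=o(R),\qquad F_{n+l}+t_{n+l}\le r^l\varrho^2.\tag{11}$$

**Step 4: control all remaining steps.** Condition on $\mathcal F_i$, where $i=n+l$. For $k>i$, Gaussian integration by parts in $\xi_{k-1}$ gives
$$\mathbb EV_k=dt_k-\frac{t_k}{\sigma_{k-1}}\mathbb E[\xi_{k-1}\cdot e_k]\le\mathbb E|e_k|^2+Ct_k,$$
with $C=C(d,r)$. By (4), $\mathbb EF_k\le\mathbb E[|e_k|^2+t_k\mathrm{KL}(\pi_k\|\mu)]+Ct_k$. Then (5) yields
$$\mathbb EF_{k+1}\le(1-\rho/2)\,\mathbb EF_k+Ct_k.$$
Also $\mathbb EF_{i+1}\le F_i+dt_i$. Since $r<1-\rho/2$, we obtain $\mathbb EF_k\le C(1-\rho/2)^{k-i}(F_i+t_i)$. Summing (8) gives
$$\mathbb E|Y_K-Y_i|\le C\sqrt{F_i+t_i}.$$
Choose $l$ so that the right side is at most $R$ under (11). Since $|x_*|\ge4R$, Markov's inequality gives $|Y_K|>R$ with conditional probability at least $1/2$. Combine this with (10) and let $\varepsilon\downarrow0$.

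The moment statements follow by integrating the upper bound and by taking $R=\sqrt T$ in the lower bound. ∎

The proof also covers $Y_0\sim\mathcal N(0,TI_d)$, by deleting $X$ from (2). The heavier tail is therefore created during sampling.

### 3.2 Weak convergence with Wasserstein divergence

We next let the relative step vanish as the horizon grows.

**Theorem 3.3 (Divergence without score error).** *Fix $d$, $\delta$ and $p\ge1$. Run Euler–Maruyama on a sequence of geometric grids with*
$$T_i\to\infty,\qquad \frac{K_i}{\log T_i}\to\infty,\qquad \sup_i\frac{(\log T_i)^2}{K_i}=\infty.$$
*For every $\mu\in\mathcal P_p$, the output converges weakly to $p_\delta$. For some fixed $\mu\in\mathcal P_p$, its $W_p$ distance to $p_\delta$ tends to infinity along a subsequence.*

*Proof.* Weak convergence is Lemma B.1.

**Step 1: choose the data.** Put $R_i=\sqrt{T_i}$. The relative step of grid $i$ is $\rho^{(i)}\sim\log T_i/K_i$. Pass to a subsequence with $R_1\ge2$, $R_{i-1}\le\sqrt{R_i}$ and $\rho^{(i)}\log R_i\ge4i$.

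On the first coordinate axis, give the point $R_i$ mass $\omega_i=2^{-i}R_i^{-p}$, and put the remaining mass at zero. Then $\mu\in\mathcal P_p$. The first coordinate of the chain evolves on its own, so we may take $d=1$.

Fix a large $i$ and drop it from the notation. Let $L=3+\log(1/\omega)$, so that $\log R\le L\le C\log R$. Define
$$s_k=R^2u_k=\kappa^k,\qquad S_k=u_k(RY_k-R^2/2).$$
Then
$$S_{k+1}-S_k=(s_{k+1}-s_k)\Big(\frac{a_k}R-\frac12\Big)+\sqrt{\kappa(s_{k+1}-s_k)}\,\xi_k.\tag{12}$$

**Step 2: cross the likelihood threshold.** Since $X\ge0$, the event $g\ge1/2$ implies $S_0\ge0$. Since $a_k\ge0$, on this event $S_k\ge Z(s_k-1)$. Here $Z$ is a Brownian motion from zero with variance $\kappa$ and drift $-1/2$, built from the $\xi_k$.

The process $Z$ hits $L$ with probability $e^{-L/\kappa}=e^{-(1-\rho)L}$. Conditioned on doing so, it has drift $+1/2$ until the hitting time, whose mean is therefore $2L$. So the hitting time is at most $3L-1$ with conditional probability at least $1/4$.

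Since $s_K=R^2/\delta>3L$, a grid point then follows within time $3\kappa\rho L$. At that point $Z\ge L$ with probability at least
$$\mathbb P\big(\xi_0\ge\tfrac12\sqrt{3\rho L}\big)\ge ce^{-\rho L/2}.$$
Thus the first index $\tau$ with $S_\tau\ge L$ satisfies
$$\mathbb P(s_\tau\le4L)\ge c\,\omega\,e^{\rho L/2}.$$

**Step 3: remain above the threshold.** Suppose that $s_\tau\le4L$ and that, for some $k\ge\tau$,
$$S_k\ge L-1+(s_k-s_\tau)/8.\tag{13}$$
Then $s_k\le8S_k$. Every atom $x<R$ lies in $[0,\sqrt R]$, so its log-likelihood satisfies
$$u_k(xY_k-x^2/2)\le(S_k+s_k/2)/\sqrt R\le5S_k/\sqrt R.$$
The posterior odds of $R$ against all smaller atoms are therefore at least $\omega e^{(L-1)(1-5/\sqrt R)}=e^{2-o(1)}\ge3$. Hence $a_k\ge3R/4$, and the drift in (12) is at least $(s_{k+1}-s_k)/4$.

With conditional probability at least $1-e^{-1/(4\kappa)}$, the noise accumulated after $\tau$ stays above $-1-(s_k-s_\tau)/8$. On that event, (13) holds for all $k\ge\tau$ by induction. In particular $S_K\ge0$, that is, $Y_K\ge R/2$. Consequently
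$$\mathbb E|Y_K|^p\ge cR^p\omega e^{\rho L/2}\ge c\,2^{-i}e^{2i}\longrightarrow\infty.$$
Since $p_\delta\in\mathcal P_p$, the $W_p$ distance diverges. ∎

### 3.3 Typical samples in high dimension

**Proposition 3.4 (Selection of an exponentially rare component).** *Fix a geometric grid with $T=1$ and $K\ge1$, and let $0<2c<\rho^2/r-\log(1+\rho^2/r)$. Take*
$$\mu=(1-e^{-cd})\,\delta_0+e^{-cd}\,\mathcal N(0,\rho^2I_d),$$
*so that $\|X\|_p\le C_pe^{-cd/p}\sqrt d$. Under Euler–Maruyama, $|a_K|\ge\frac12\rho^2\sqrt d$ with probability tending to one as $d\to\infty$.*

*Proof.* Suppose that $|y|^2/d\to v$. At level $t$, the posterior log-odds of the Gaussian component, divided by $d$, tend to
$$-c+\frac12\left[\frac{v\rho^2}{t(t+\rho^2)}-\log\Big(1+\frac{\rho^2}t\Big)\right].$$
This is negative at $t=v=1$. Hence $a_0\to0$ and $|Y_1|^2/d\to r^2+\rho=t_1+\rho^2$ in probability.

The limit is positive when $t\le r$ and $v\ge w:=t+\rho^2$. In that case $D_t(y)=(1-o(1))\rho^2y/w$. A step of length $h=\rho t$ then replaces $v$ by $(1-h/w)^2v+h\ge w-h$. So $v\ge w$ holds at every level from $t_1$ on. At the last level, $|a_K|^2/d\to\rho^4v/w^2\ge\rho^4$, because $w\le1$. ∎

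## 4 Stability from ancestral noise

Along the exact reverse process, the posteriors form a martingale. Along the chain they do not, because the denominator in (3) can be small. We show that the denominator is at least $1-o(1)$ while a small posterior tail weight $w$ grows to $\sqrt w$. The losses over the successive levels $w,w^{1/2},w^{1/4},\dots$ then have a bounded product.

### 4.1 A tail bound for restarted chains

We allow $\kappa$ slightly above one, in order to cover fine Euler–Maruyama grids as well.

**Proposition 4.1 (Tail bound).** *Let $N\ge2$ and $f(x)=\min\{|x|,|x|^N\}$. Put $\theta=\kappa-1$, and assume $\theta\le1/2$ and $K\theta^2\le\Lambda$. Every restarted chain with at most $K$ steps and $\pi_0(f)\le w$, where $0<w\le1$, satisfies*
$$\mathbb P(a^*\ge d^{5/2})\le Cw^{1-C\theta}.$$
*The constant depends only on $N,d,\Lambda$. If $\kappa=1$, it depends only on $N$.*

*Proof.* Let $w_0$ be sufficiently small, with the same dependence as $C$, and assume first that $w\le w_0$. Put $\eta=w^{1/(2N)}$. Let $n$ be the last index with $u_n\le\eta^{-1/2}$. Let $\tau$ be the first index with $\pi_\tau(f)\ge\sqrt w$, or $\infty$ if there is none. For $k<\tau$,
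$$|a_k|\le\pi_k(|x|)\le\pi_k(f)^{1/N}+\pi_k(f)\le2\eta.\tag{14}$$

**Step 1: exclude a late escape.** We show that
$$\mathbb P(\tau>n,\ a^*\ge d^{5/2})\le w^2.\tag{15}$$
By (14), the event is empty if $n$ is the final index. Otherwise $t_{n+1}<\sqrt\eta$.

First let $\kappa=1$ and $z=6\log(1/w)$. Outside probability $e^{-z}$, we have $|G_{n+1}|^2\le6dz\sqrt\eta$. On $\{\tau>n\}$, equations (2), (14) and (6) with $m=4\eta$ then give
$$|Y_{n+1}|^2+F_{n+1}\le Cdz\sqrt\eta.$$
By Lemma A.1, outside a further probability $3e^{-z}$,
$$a^*\le Cd^{5/2}z^{3/2}\eta^{1/4}<d^{5/2}.$$
So the probability in (15) is at most $4w^6$.

For general $\kappa$, the chain is the same function of the innovations $\sqrt\kappa\,\xi_k$. Their density with respect to standard Gaussian innovations has second moment at most
$$(1-\theta^2)^{-dK/2}\le e^{d\Lambda}.\tag{16}$$
Cauchy–Schwarz bounds the probability by $2e^{d\Lambda/2}w^3$, which proves (15).

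**Step 2: bound the denominator.** Write $k=\tau\wedge n$. The ball $A=\{|x|\le\sqrt\eta\}$ has $\pi_0(A)\ge1-2\sqrt\eta$. Let $\bar x\in A$ be the mean of $\pi_0$ conditioned on $A$. By (14), $Q_k(x)\le9\sqrt\eta$ on $A$.

The exponential martingale inequality gives $|M_k(\bar x)|\le\eta^{1/8}$ outside probability $2\exp(-\eta^{-1/4}/27)\le w^2$. Since $M_k$ is affine in $x$, Jensen's inequality then gives
$$\pi_0(\mathcal E_k)\ge\pi_0(A)\exp\big(M_k(\bar x)-\tfrac92\sqrt\eta\big)\ge e^{-2\eta^{1/8}}.$$

**Step 3: bound the numerator.** For each $x$, the process $\mathcal E_j(x)e^{-\theta Q_j(x)/2}$ is a martingale with mean one. If $\theta=0$, this already gives $\mathbb E\,\pi_0(f\mathcal E_k)\le w$.

If $\theta>0$, take $\beta^2=C\log(K/w)$ with $C$ large. By a union bound, outside probability $w^2$, we have $|\sum_{i<j}\sqrt{\kappa\Delta_i}\,\xi_i|\le\beta\sqrt{u_j}$ for all $j$. Minkowski's inequality gives $\sqrt{u_k}\,|x-\bar x|\le\sqrt{Q_k(x)}+\sqrt{Q_k(\bar x)}$. Together with Step 2, this yields
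$$M_k(x)\le1+\beta\big(1+\sqrt{Q_k(x)}\big)\qquad\text{for all }x.$$
If $Q_k(x)\ge64\beta^2$, then $\mathcal E_k(x)\le e^{-Q_k(x)/4}\le w$. Hence, for all $x$,
$$\mathcal E_k(x)\le w+e^{32\theta\beta^2}\,\mathcal E_k(x)e^{-\theta Q_k(x)/2}.$$

In both cases, (3) gives an event $\Omega$ of probability at least $1-2w^2$ such that, with $\gamma=1/(20N)$,
$$\mathbb E\big[\pi_\tau(f);\ \tau\le n,\ \Omega\big]\le(1+w^\gamma)(K/w)^{C\theta}\,w.\tag{17}$$

**Step 4: iterate over levels.** Let $w_j=w_0^{2^j}$. Let $\Phi_j$ be the least constant such that
$$\mathbb P(a^*\ge d^{5/2})\le\Phi_j\max\{\pi_0(f),w_j\}$$
for all restarted chains with this $\kappa$ and at most $K$ steps. Clearly $\Phi_0\le1/w_0$.

Given such a chain, set $w=\max\{\pi_0(f),w_{j+1}\}$. If $w\ge w_j$, the probability is at most $\Phi_jw$. Otherwise restart at $\tau$, where $\pi_\tau(f)\ge\sqrt w\ge w_j$. By (14), (15) and (17),
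$$\Phi_{j+1}\le3w_j+(1+w_j^\gamma)(K/w_{j+1})^{C\theta}\,\Phi_j.$$
Since $\sum_jw_j^\gamma<\infty$ and $w_1\cdots w_j\ge w_j^2$, we obtain $\Phi_j\le C(K^j/w_j^2)^{C\theta}$.

Finally, given $w<w_0$, take the first $j$ with $w_j\le w$. Then $w_j\ge w^2$ and $j^2\le C\log(1/w)$. The assumption $K\theta^2\le\Lambda$ gives $\theta\log K\le C\sqrt\theta$, so
$$j\theta\log K\le C(1+\theta j^2)\le C+C\theta\log(1/w).$$
Thus $\Phi_j\le Cw^{-C\theta}$, as required. The case $w\ge w_0$ is trivial. ∎

### 4.2 Doob's inequalities on every grid

**Theorem 4.2 (Maximal inequality).** *For the ancestral sampler, every $d$, every data law, every grid, and all $N\ge2$ and $R>0$,*
$$\mathbb P\big(a^*\ge d^{5/2}R\big)\le C_N\,\mathbb E\min\left\{\frac{|X|}R,\frac{|X|^N}{R^N}\right\}.\tag{18}$$
*In particular, $\mathbb P(a^*\ge R)\le Cd^{5/2}\,\mathbb E|X|/R$. For every $p>1$,*
$$\|a^*\|_p\le C_pd^{5/2}\|X\|_p,\qquad \|Y_K\|_p\le C_pd^{5/2}\|X\|_p+\sqrt\delta\,\|g\|_p.$$

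*Proof.* Put $f_R=f(\cdot/R)$. Restart at index zero and rescale space by $R$. Proposition 4.1 bounds the conditional probability by $C_N\pi_0(f_R)$; this is trivial when $\pi_0(f_R)>1$. Since $Y_0\sim p_T$, we have $\mathbb E\pi_0=\mu$, and (18) follows.

Take $N=2p$ and integrate against $pR^{p-1}dR$, using
$$\int_0^\infty pR^{p-1}f_R(x)\,dR=\Big(\frac p{p-1}+\frac p{N-p}\Big)|x|^p.\tag{19}$$
This bounds $\|a^*\|_p$. The last claim follows from (2), which gives $|Y_K|\le\max\{|X|,a^*\}+|G_K|$. ∎

By Proposition 3.4, the corresponding constant for Euler–Maruyama is at least exponential in $d$, even for one step.

**Remark 4.3 (A power of $d$ is necessary).** Let $\mathbf e$ be a unit vector, let $t=1/(4p\log d)$, and take
$$\mu=(1-d^{-p})\tfrac12(\delta_{\mathbf e}+\delta_{-\mathbf e})+d^{-p}\,\mathcal N(0,td^{-1/2}I_d).$$
Then $\|X\|_p\le2$ for large $d$. Take $t_1=t$ and $T\to\infty$, so that the law of $Y_1$ tends to $\mathcal N(0,tI_d)$. Relative to that Gaussian density, the atoms contribute $d^{-2p+o(1)}$ to $p_t(Y_1)$ and the Gaussian component contributes $d^{-p+o(1)}$, in probability as $d\to\infty$. So $\pi_1$ concentrates on points of norm about $d^{1/4}\sqrt t$.

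Refining the rest of the grid as in Appendix B, and then letting $\delta\to0$, makes $a_K$ converge in law to a draw from $\pi_1$. Hence $d^{5/2}$ cannot be replaced by $o(d^{1/4}/\sqrt{\log d})$.

### 4.3 Wasserstein convergence under one moment

**Theorem 4.4 (Wasserstein convergence).** *Fix $d$, $p>1$ and $\mu\in\mathcal P_p$, and consider a sequence of grids with $T\to\infty$.*

1. *If $\max_k\rho_k\to0$ and $\delta\to\delta_\infty\in[0,\infty)$, the ancestral output converges to $p_{\delta_\infty}$ in $W_p$. Here $p_0=\mu$.*
2. *If the grids are geometric, $\delta>0$ is fixed, and $(\log T)^2/K$ is bounded, the Euler–Maruyama output converges to $p_\delta$ in $W_p$.*

Theorem 3.3 shows that the condition in part 2 is sharp.

*Proof.* Lemma B.1 gives weak convergence in both cases. By (2), it remains to show that $(a^*)^p$ is uniformly integrable. It suffices to bound $\mathbb P(a^*\ge d^{5/2}R)$ by one fixed function that is integrable against $R^{p-1}dR$ on $[1,\infty)$. In part 1, this follows from (18) and (19).

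In part 2, $\theta\sim\log T/K$, so both $K\theta^2$ and $\theta\log T$ are bounded. Take $N=2p+2$. For $1\le R\le T$, apply Proposition 4.1 conditionally on $\mathcal F_0$ with $w=\pi_0(f_R)+R^{-N}$; the case $w>1$ is trivial. Since $w^{-C\theta}\le T^{CN\theta}\le C$,
$$\mathbb P(a^*\ge d^{5/2}R)\le C\big(\mu(f_R)+R^{-N}\big).$$

For $R>T$, use Lemma A.1 at $n=0$ and (6). For the ancestral chain on the same grid, they give $\mathbb E[(a^*)^{2N}\mid Y_0]\le C(|Y_0|+\sqrt T)^{2N}$. By (16) and Cauchy–Schwarz, Euler–Maruyama satisfies the same bound with exponent $N$. Therefore
$$\mathbb P(a^*\ge R)\le C\,\mathbb E\min\Big\{1,\frac{(|Y_0|+\sqrt T)^N}{R^N}\Big\}\le C\big(\mu(f_R)+R^{-N/2}\big).$$
Both bounds are integrable by (19). ∎

## 5 Discussion

For unbounded data, an accurate score is not enough even when its error is zero. The noise variance also matters, including the term of order $\rho^2$ that separates two consistent schemes. With the Euler–Maruyama variance, the exact denoiser converts excess Gaussian fluctuations into outliers. With the ancestral variance, the moments of the data control those of the sampler, with no projection and no restriction on the grid.

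Our divergence results concern the variance-exploding scheme and need a growing horizon or dimension. They do not contradict Euler convergence for fixed $T$, $\delta$ and $d$. Two questions remain. The best exponent of $d$ in Theorem 4.2 lies between $1/4$ and $5/2$. At $p=1$ we prove only the weak-type inequality, which does not give $W_1$ convergence for all integrable data.

## Appendix A. Confinement of the ancestral chain

The free energy bounds each step, but the chain may pass through arbitrarily many noise scales. The next lemma bounds the total displacement. The point is that noise breaks ties between distant parts of the posterior, so the posterior variance must keep shrinking.

**Lemma A.1 (Confinement).** *Consider any chain with $\kappa=1$, restarted or not. Let $t_n<\infty$ and $z\ge1$. Given $\mathcal F_n$, with probability at least $1-3e^{-z}$,*
$$\max_{k\ge n}|a_k-Y_n|\le Cd^2z\sqrt{F_n+t_n(d+2z)},$$
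*where $C$ is an absolute constant.*

*Proof.* **Step 1: show that the variance cannot stay large.** Condition on $\mathcal F_n$, and let $H\ge F_n+dt_n$. Taking expectations in (5) gives
$$\mathbb EF_k\le H,\qquad \sum_{k\ge n}\mathbb E\big[\tfrac12\rho_k|e_k|^2+t_{k+1}J_k\big]\le H.\tag{20}$$
By (4) and (5), both $\pi_k$ and $\pi_{k+1}$ have second moment about $Y_{k+1}$ at most $4F_k+2t_n|\xi_k|^2$. Let $\phi,\phi'$ be their densities with respect to $\mu$. Apply Cauchy–Schwarz to $\int(x-Y_{k+1})(\phi'-\phi)\,d\mu$, and use the Hellinger bound $\int(\sqrt{\phi'}-\sqrt\phi)^2d\mu\le J_k$. This gives
$$|a_{k+1}-a_k|^2\le8J_k\big(2F_k+t_n|\xi_k|^2\big).$$
Gaussian integration by parts gives $\sqrt{\Delta_k}\,\mathbb EV_{k+1}=\mathbb E[\xi_k\cdot(a_{k+1}-a_k)]$. Hence
$$\Delta_k(\mathbb EV_{k+1})^2\le8\,\mathbb EJ_k\,\big(2dH+d(d+2)t_n\big)\le40dH\,\mathbb EJ_k.$$
Multiplying by $t_{k+1}$ and using (20), we obtain
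$$\sum_{k\ge n}\rho_k(\mathbb EV_{k+1})^2\le40dH^2.$$

Given $\varepsilon\in(0,1)$, let $n'$ be the first index after $n$ with $\mathbb EV_{n'}\le\varepsilon$, or $K$ if there is none. Then $\sum_{n\le k<n'}\rho_k\le1+40dH^2/\varepsilon^2$. By (8),
$$|a_k-Y_n|\le|e_k|+\Big|\sum_{n\le j<k}\sigma_j\xi_j\Big|+\sum_{n\le j<k}\rho_j|e_j|.$$
Bound the first two terms by (7), and the third by Cauchy–Schwarz and (20). The result is
$$\mathbb E\max_{n\le k\le n'}|a_k-Y_n|\le C\sqrt H\,\big(1+\sqrt d\,H/\varepsilon\big).\tag{21}$$

**Step 2: reduce the variance by a factor of four.** Take a restarted chain with $a_0=0$ and $V_0\le1$. Let $\tau$ be the first index with $V_\tau\le1/4$, or $K$ if there is none. We claim that
$$\mathbb P\Big(\max_{k\le\tau}|a_k|>Cd^2\varepsilon^{-5}\Big)\le C\varepsilon.\tag{22}$$

Put $P_k=\pi_k(|x|^2)=|a_k|^2+V_k$. By Jensen's inequality, the denominator in the one-step version of (3) is at least $e^{-\Delta_kV_k/2}$. Hence $P_k\exp(-\frac12\sum_{j<k}\Delta_jP_j)$ is a supermartingale.

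Let $n$ be the first index with $u_n>\varepsilon$, or $K+1$ if there is none. Stopping when $P_k\ge1/\varepsilon$ gives
$$\mathbb P\Big(\max_{k<n}P_k\ge1/\varepsilon\Big)\le e^{1/2}\varepsilon.$$
This proves (22) if $n=K+1$.

Otherwise $t_n<1/\varepsilon$. By (2), outside probability $3\varepsilon$, we have $|a_k|\le\varepsilon^{-1/2}$ for $k<n$ and $|Y_n|\le2\sqrt d/\varepsilon$. By (6) with $m=2$, Step 1 then applies with $H=Cd/\varepsilon^2$. Markov's inequality gives $\mathbb P(\tau>n'\mid\mathcal F_n)\le4\varepsilon$. The right side of (21) is at most $Cd^2\varepsilon^{-4}$, so one more use of Markov's inequality proves (22).

**Step 3: sum over variance scales.** Take any restarted chain with $V_0<\infty$. For each $j\ge0$, restart it at the first index where $V_k\le4^{-j}V_0$. After translating and rescaling, apply (22) with $\varepsilon_j=c(j+1)^{-2}$, where $c$ is small. If $V_0>0$, all $V_k$ are positive, so these rounds cover the whole chain. Since $\sum_j2^{-j}\varepsilon_j^{-5}<\infty$,
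$$\mathbb P\Big(\max_k|a_k-a_0|>C_1d^2\sqrt{V_0}\Big)\le\tfrac12.\tag{23}$$
If $V_0=0$, the posterior is constant and (23) is trivial.

**Step 4: obtain an exponential tail.** We use the classical John–Nirenberg iteration. Return to the chain in the statement, and put $H=F_n+t_n(d+2z)$. On the event (7), for all $k\ge n$,
$$V_k\le2H,\qquad |e_k|\le\sqrt{2H},\qquad |a_{k+1}-a_k|\le|e_{k+1}|+|e_k|+|\sigma_k\xi_k|\le4\sqrt{2H}.$$
Starting from $n$, mark each successive index at which $a_k$ has moved more than $C_1d^2\sqrt{2H}$ since the previous mark. By (23), a mark with $V_k\le2H$ is followed by another with conditional probability at most $1/2$. So the probability that (7) holds and $\lceil2z\rceil$ further marks occur is at most $e^{-z}$.

On (7), with fewer marks, the displacement is at most $\lceil2z\rceil(C_1d^2+4)\sqrt{2H}+\sqrt{2H}$. ∎

## Appendix B. Weak convergence for growing horizons

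**Lemma B.1.** *Let $\mu\in\mathcal P_1$. Consider chains (1) with $T\to\infty$, $\max_k\rho_k\to0$ and $\delta\to\delta_\infty<\infty$. If $\delta_\infty>0$, or if $\kappa=1$, then $Y_K$ converges weakly to $p_{\delta_\infty}$.*

*Proof.* First let $\delta_\infty>0$, and note that $\kappa\to1$. For a large fixed $S$, let $n$ be the first index with $t_n\le S$. Apply the law of the iterated logarithm for $B$ at zero. It shows that the hypotheses of Lemma 3.1, with $\nu=1$ and $b=1/2$, hold with limiting probability tending to one as $S\to\infty$. So for each $\varepsilon>0$ there is $A$ such that, for all large $S$,
$$\limsup\,\mathbb P\big(|Y_n|>A\sqrt S\big)\le\varepsilon.$$

Below level $S$, the chain is an Euler scheme with vanishing mesh for the reverse SDE, with its additive noise multiplied by $\sqrt\kappa\to1$. The drift is smooth, and it grows at most linearly by (4) and (6). Grönwall's inequality, applied path by path, gives convergence to the SDE, uniformly over bounded starting points. Thus the law of $Y_K$ given $Y_n=y$ tends to the exact reverse kernel
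$$\int\mathcal N\Big(\tfrac{\delta_\infty}Sy+\big(1-\tfrac{\delta_\infty}S\big)x,\ \delta_\infty\big(1-\tfrac{\delta_\infty}S\big)I_d\Big)\,\pi_{S,y}(dx).$$
For $|y|\le A\sqrt S$, the weight $e^{(y\cdot x-|x|^2/2)/S}$ is at most $e^{A^2/2}$. For each $x$, it tends to one as $S\to\infty$, uniformly in such $y$. Hence $\pi_{S,y}\to\mu$ in total variation, and the kernel tends weakly to $p_{\delta_\infty}$, uniformly in $y$. Letting $\varepsilon\downarrow0$ proves the first case.

Now let $\kappa=1$ and $\delta_\infty=0$. Fix $s>0$, and let $n$ be the first index with $t_n\le s$. By the first case, $(Y_n,F_n)$ converges in law to $(X+\sqrt sg,\ F_s(X+\sqrt sg))$. For every $\varepsilon>0$,
$$F_s(X+\sqrt sg)\le\tfrac12(\sqrt s|g|+\varepsilon)^2-s\log\mu(\{x:|x-X|\le\varepsilon\}).$$
So this free energy tends to zero almost surely as $s\to0$. By Lemma A.1, $\max_{k\ge n}|a_k-Y_n|\to0$ in probability, taking first the limit along the grids and then $s\to0$. Finally, $Y_K$ is a convex combination of $Y_n$ and these $a_k$, plus a centered Gaussian with coordinate variance at most $\delta$. Hence $Y_K$ converges weakly to $\mu$. ∎

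## References

1. Y. Zhou. Score Accuracy Along the Forward Diffusion Does Not Certify Numerical Stability in Diffusion Sampling. arXiv:2607.08757, 2026.
2. M. Hutzenthaler, A. Jentzen, and P. E. Kloeden. Strong and weak divergence in finite time of Euler's method for stochastic differential equations with non-globally Lipschitz continuous coefficients. *Proceedings of the Royal Society A*, 467:1563–1576, 2011.
3. J. Ho, A. Jain, and P. Abbeel. Denoising Diffusion Probabilistic Models. *NeurIPS*, 2020.
4. Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon, and B. Poole. Score-Based Generative Modeling through Stochastic Differential Equations. *ICLR*, 2021.
5. J. Benton, V. De Bortoli, A. Doucet, and G. Deligiannidis. Nearly $d$-Linear Convergence Bounds for Diffusion Models via Stochastic Localization. *ICLR*, 2024.
6. V. De Bortoli. Convergence of denoising diffusion models under the manifold hypothesis. arXiv:2208.05314, 2022.
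7. X. Wang and Z. Wang. Wasserstein Bounds for generative diffusion models with Gaussian tail targets. arXiv:2412.11251, 2024.
8. V. Arsenyan, E. Vardanyan, and A. Dalalyan. Assessing the Quality of Denoising Diffusion Models in Wasserstein Distance: Noisy Score and Optimal Bounds. arXiv:2506.09681, 2025.
9. Y. Koike. Wasserstein bounds for denoising diffusion probabilistic models via the Föllmer process. arXiv:2605.18069, 2026.
10. S. Strasman, G. Cardoso, S. Le Corff, V. Lemaire, and A. Ocello. On Forgetting and Stability of Score-based Generative models. arXiv:2601.21868, 2026.
11. Y. Yu and L. Yu. Diffusion Models with Heavy-Tailed Targets: Score Estimation and Sampling Guarantees. arXiv:2601.06715, 2026.
12. K. Wakatsuki and H. Shimazaki. Self-Regulating Annealing in Heavy-Tailed Diffusion Models. arXiv:2606.01645, 2026.
13. G. Li and Y. Yan. Adapting to Unknown Low-Dimensional Structures in Score-Based Diffusion Models. *NeurIPS*, 2024.
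14. R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 23:532–569, 2013.
15. A. Montanari. Sampling, Diffusions, and Stochastic Localization. arXiv:2305.10690, 2023.
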